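\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[The least gain for null control]{The least gain for null control of underactuated systems in prescribed time. Exact calculation for controllability index two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the systems $\dot x=f(x)+Bu+w(t)$ with $f\in C^2$, $n$ states and $m<n$ independent inputs. Suppose that a feedback, continuously differentiable in $x$ and with Jacobian $K(t)$ at the origin, steers the undisturbed system to zero at time $T$, with a decay estimate proportional to $|x(0)|$. We prove that $\limsup_{t\to T}(T-t)\|BK(t)\|$ is at least an explicit constant depending only on $n$, $m$ and the decay exponent. The constant is sharp whenever $\rank(B,AB)=n$, where $A=(\partial f/\partial x)(0)$. For $n=2m$ it equals $3+2\sqrt2$ if only convergence is required, and $9$ if the input must also be bounded by a multiple of $|x(0)|$. For general $n$ and $m$ the latter constant coincides with the optimal competitive ratio for $m$ robots searching $n$ rays. The controllers that approach the bound tolerate small unknown disturbances which vanish at $T$ with an explicit polynomial order.
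\end{abstract}

\keywords{Null controllability, prescribed-time feedback, underactuated systems, lower bound, sharp constant.}
\subjclass[2020]{93B05, 93B52, 93C10, 93D40}
\maketitle

\section{Introduction}

Our subject is the size of the feedback gain needed to bring the system
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+Bu(t)+w(t),\quad t\in[0,T],\quad x(0)=x_0\in\mathbb R^n,
\end{equation}
to the origin at time $T$. Here $f$ is $C^2$, the constant $n\times m$ matrix $B$ has rank $m$, $1\le m<n$, and the disturbance $w$ is continuous and satisfies
\begin{equation}\label{dist}
|f(0)+w(t)|\le M_d(1-t/T)^\eta .
\end{equation}
The system is called undisturbed if $M_d=0$. We put
\[
A=(\partial f/\partial x)(0),\qquad d=n-m,\qquad s=T-t,\qquad \tau=\ln(T/s).
\]
A dot is a derivative in $t$, and a prime on a function of $\tau$ is a derivative in $\tau$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the sum of the singular values. The letter $M$ stands for positive constants that may change from line to line.

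\begin{defi}
A {\bf control law} is a map $U(x,t)\in\mathbb R^m$ with $U(0,t)=0$, defined for $x$ near the origin and $t\in[0,T)$, and continuous together with $\partial U/\partial x$. Its gain matrix and its {\bf gain constant} are
\[
K(t)=\frac{\partial U}{\partial x}(0,t),\qquad \Gamma=\limsup_{t\to T^-}\,(T-t)\|BK(t)\|.
\]
\end{defi}

\begin{defi}\label{rate}
A control law has {\bf rate} $\alpha\ge0$ if, for all small $x_0$, the solution of the undisturbed system with $u=U(x,t)$ exists on $[0,T)$ and satisfies $|x(t)|\le\rho(t)|x_0|$. The function $\rho$ must be independent of $x_0$, with $\rho(t)\le Ms^\alpha$ and $\rho(t)\to0$ as $t\to T$.
\end{defi}

For a linear closed loop, rate $0$ just means that all solutions tend to zero. A law of rate $0$ whose input obeys $|u(t)|\le M|x_0|$ has rate $1$, as one sees by integrating $\dot x$ from $t$ to $T$.

Vrabel \cite{V} steers \eqref{sys} to the origin by the law $u=K_0x/(\omega(T-t))$ with a constant matrix $K_0$. His undisturbed estimate has the form in Definition~\ref{rate}, and his gain constant is $\|BK_0\|/\omega$. His theorem is stated for controllable pairs $(A,B)$, but its hypothesis (H2) can hold only if $\rank B=n$; see Remark~\ref{H2}. In that fully actuated case the infimum of $\Gamma$ for rate $\alpha$ is $\alpha$, so an arbitrarily small gain constant gives convergence. We ask how large the constant has to be when some actuators are missing.

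The usual prescribed-time designs for underactuated systems \cite{CU,SWHK,Z} have $\Gamma=\infty$. Already for the double integrator they use gains of order $(T-t)^{-2}$ or higher. In the converse direction, Shakouri \cite{Sh} showed that the matrix of a linear closed loop has to be unbounded. The closest result known to us is that of Abdel Aal, Chen, Viola and Chen \cite{ACVC}. They prove that a bound $|\dot x|\le L(t)|x|$ is compatible with convergence at $T$ exactly when $\int_0^TL=\infty$, if the closed-loop vector field may be chosen freely. This criterion excludes no positive value of $\Gamma$. They leave open what a specified plant, such as a chain of integrators, can achieve under a given gain bound. We settle a version of that question, for differentiable laws and plants of controllability index two.

For $\alpha\ge0$ write $\beta=\alpha+1$ and define
\begin{equation}\label{const}
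c_\alpha(q)=\alpha+\frac{\beta(q^{d}-1)+2}{1-q^{-m}},\qquad C_\alpha=C_\alpha(n,m)=\min_{q>1}c_\alpha(q).
\end{equation}
Theorem~\ref{main} says that every law of rate $\alpha$ has $\Gamma\ge C_\alpha$, and that $C_\alpha$ is the exact infimum if
\begin{equation}\label{index}
\rank(B,AB)=n.
\end{equation}
Condition \eqref{index} holds for generic pairs with $m\ge n/2$ and for all second-order systems $\ddot y=F(y,\dot y)+u$.

The number $C_1(n,m)$ is known in another context. It is the optimal competitive ratio for $m$ robots searching $n$ rays \cite{LS,KW}, and $C_1(2,1)=9$ is the constant of the linear search problem \cite{BN}. Our proof extracts from an arbitrary feedback a sequence of times that obeys an inequality of the kind met in search theory. The times are those of a Kalman filter that takes a measurement whenever its variance reaches a threshold. Such filters appear in \cite{TD}, and our bookkeeping by determinants resembles that of data-rate theorems \cite{NE}. The matching controller alternates between damping and amplification. Gains of changing sign have been used for asymptotic stabilization, for instance in \cite{MA}.

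We begin with the fact about sequences that produces the formula \eqref{const}.

\section{Technical result: an inequality for increasing sequences}

The following lemma is an instance of Gal's principle that geometric sequences are extremal \cite{G}.

\begin{lem}\label{seq}
Let $\beta\ge1$, and let $(b_k)$ be a positive increasing sequence such that
\[
\beta(b_{k+d}-b_k)+2b_k\le\Lambda(b_k-b_{k-m})\quad\text{for all large }k.
\]
Then $\Lambda\ge(\beta(q^d-1)+2)/(1-q^{-m})$ for some $q>1$.
\end{lem}

\begin{proof}
Clearly $\Lambda>0$. For $k\ge k_0$ we have
\[
\beta\,\frac{b_{k+d}}{b_k}+\Lambda\,\frac{b_{k-m}}{b_k}\le\Lambda+\beta-2,
\]
so the increments of $\ln b_k$ are bounded. Let $\ln q\ge0$ be the limit of $N^{-1}\ln b_N$ along a subsequence. Along it, the means of $\ln(b_{k+d}/b_k)$ and $\ln(b_{k-m}/b_k)$ over $k_0\le k\le N$ tend to $d\ln q$ and $-m\ln q$. Jensen's inequality gives $\beta q^d+\Lambda q^{-m}\le\Lambda+\beta-2$. This excludes $q=1$ and is the required inequality.
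\end{proof}

\section{Two lemmas on the linear closed loop and the main result}

\subsection{Part I: The lower bound}

Let $K$ be continuous on $[0,T)$ and let $C>\Gamma$ be finite. In the time $\tau$, the equation $\dot x=(A+BK(t))x$ reads
\[
x'=L(\tau)x,\qquad L=s(A+BK).
\]
Denote its transition matrix by $\Phi(\tau,\sigma)$. We assume that $\Phi(\tau,0)\to0$ and $\|\Phi(\tau,0)\|\le Me^{-\alpha\tau}$, and we shall show that $C\ge C_\alpha$.

Fix $\eps\in(0,1/2)$. Choose $\tau_0\ge1$ so large that $\|L\|\le C$ on $[\tau_0,\infty)$ and
\begin{equation}\label{tau0}
\eps e^{2\eps\tau_0}\ge1,\qquad (2C+2)\delta^2\le\frac1{4d},\quad\text{where }\delta=\frac{T\|A\|e^{-\eps\tau_0}}{\eps}.
\end{equation}
The space $Z=(\im B)^\perp$ has dimension $d$. For unit vectors $\zeta\in Z$,
\begin{equation}\label{slow}
|L(\tau)^\top\zeta|\le T\|A\|e^{-\tau},\qquad |\Phi(\tau,\tau_0)^\top\zeta|\le Me^{-\beta\tau}.
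\end{equation}
The first bound holds because $B^\top\zeta=0$. The second follows by integrating the derivative $\Phi^\top L^\top\zeta$ from $\tau$ to $\infty$. By an adjoint solution we mean a solution of $\psi'=-L^\top\psi$.

\medskip\noindent{\it Step 1: a sequence of times.}
Let $\mathcal H=L^2((\tau_0,\infty);\mathbb R^n)$. For $y\in\mathbb R^n$ define $J_\tau y\in\mathcal H$ by
\[
(J_\tau y)(\sigma)=\Phi(\tau,\sigma)^\top y\quad(\sigma<\tau),\qquad (J_\tau y)(\sigma)=0\quad(\sigma\ge\tau).
\]
We construct times $\tau_0\le\tau_1\le\cdots$ and unit vectors $y_1,y_2,\dots$ by induction. Let $\mathcal F_k$ be the span of $J_{\tau_i}y_i$, $1\le i\le k$, with $\mathcal F_0=\{0\}$. For $\tau\ge\tau_k$ define a positive semidefinite matrix $\Sigma_k(\tau)$ by
\[
y^\top\Sigma_k(\tau)y=\dist(J_\tau y,\mathcal F_k)^2 .
\]
The elements of $\mathcal F_k$ vanish after $\tau_k$, so
\[
\Sigma_k(\tau)=\Phi(\tau,\tau_k)\Sigma_k(\tau_k)\Phi(\tau,\tau_k)^\top+\int_{\tau_k}^\tau\Phi(\tau,\sigma)\Phi(\tau,\sigma)^\top d\sigma .
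\]
Therefore
\begin{equation}\label{lyap}
\Sigma_k'=L\Sigma_k+\Sigma_kL^\top+I,\qquad \Sigma_0(\tau_0)=0.
\end{equation}
Let $\tau_{k+1}$ be the first $\tau\ge\tau_k$ with $\|\Sigma_k(\tau)\|=e^{2(1-\eps)\tau}$, and let $y_{k+1}$ be a unit eigenvector for this eigenvalue. If there is no such time, put $\tau_{k+1}=\infty$ and stop. One Gram--Schmidt step gives
\begin{equation}\label{jump}
\Sigma_{k+1}(\tau_{k+1})=\Sigma_k(\tau_{k+1})-e^{2(1-\eps)\tau_{k+1}}y_{k+1}y_{k+1}^\top .
\end{equation}
By induction,
\begin{equation}\label{cap}
\|\Sigma_k(\tau)\|\le e^{2(1-\eps)\tau}\qquad(\tau_k\le\tau\le\tau_{k+1}).
\end{equation}
Consecutive times may coincide. However, each jump \eqref{jump} lowers the trace by at least $1$, and by \eqref{lyap} and \eqref{cap} the trace grows at a bounded speed on bounded intervals. Hence a bounded interval contains $\tau_k$ for only finitely many $k$.

\medskip\noindent{\it Step 2: adjoint solutions that stay near $Z$.}
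For $\zeta\in Z$ and finite $b\ge\tau_0$ put
\[
D_b\zeta=J_b\zeta-\zeta\mathbf 1_{(\tau_0,b)}=\int_{\tau_0}^bJ_\tau\big(L(\tau)^\top\zeta\big)\,d\tau .
\]
The spaces $\mathcal F_k$ increase with $k$, so \eqref{slow} and \eqref{cap} imply
\begin{equation}\label{near}
\dist(D_b\zeta,\mathcal F_k)\le|\zeta|\int_{\tau_0}^bT\|A\|e^{-\eps\tau}d\tau\le\delta|\zeta|\qquad\text{if }b\le\tau_{k+1}.
\end{equation}
We also need a pointwise estimate. If $|\zeta|=1$, $b\ge\tau_k$ and $\dist(D_b\zeta,\mathcal F_k)\le\delta$, then
\begin{equation}\label{point}
|\Phi(b,\tau_k)^\top\zeta-\zeta|^2\le(2C+2)\delta^2\le\frac1{4d}.
\end{equation}
Indeed, on $(\tau_k,b)$ the function $\xi(\sigma)=\Phi(b,\sigma)^\top\zeta-\zeta$ has $L^2$ norm at most $\delta$, and so has $L^\top\zeta$. Since $\xi'=-L^\top\xi-L^\top\zeta$ and $\xi(b)=0$, integration of $(|\xi|^2)'$ gives \eqref{point}.

If $\tau_{k+1}$ were infinite, \eqref{point} would hold for all $b\ge\tau_k$, contrary to $\Phi(b,\tau_k)\to0$. So all $\tau_k$ are finite, and $\tau_k\to\infty$.

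Now fix $k\ge m$. The constants in the rest of Part~I do not depend on $k$. For $1\le l\le d$, let $Z_l$ consist of those $\zeta\in Z$ for which the orthogonal projection of $D_{\tau_{k+l}}\zeta$ on $\mathcal F_{k+l-1}$ belongs to $\mathcal F_k$. Then $\dim Z_l\ge d-l+1$. Choosing $\zeta_d$ first and $\zeta_1$ last, we find an orthonormal basis of $Z$ with $\zeta_l\in Z_l$. By \eqref{near},
\begin{equation}\label{near2}
\dist(D_{\tau_{k+l}}\zeta_l,\mathcal F_k)\le\delta .
\end{equation}
Put $\psi_l(\sigma)=\Phi(\tau_{k+l},\sigma)^\top\zeta_l$. By \eqref{point}, the matrix with columns $\psi_l(\tau_k)$ has all its singular values at least $1/2$. These columns therefore span a $d$-dimensional volume at least $2^{-d}$.

\medskip\noindent{\it Step 3: a family of subspaces.}
Let $S_0$ be the span of $\psi_1,\dots,\psi_d$. For a space $S_j$ of adjoint solutions, $S_j(\sigma)\subset\mathbb R^n$ denotes the space of their values. For $j=1,\dots,m$ and $i=k-j+1$, put $S_j=S_{j-1}+\mathbb R\varphi_j$, where the adjoint solution $\varphi_j$ is chosen so that
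\[
|\varphi_j(\tau_i)|=1,\qquad \varphi_j(\tau_i)\perp S_{j-1}(\tau_i),\qquad y_i\in S_j(\tau_i).
\]
Thus $\dim S_j=d+j$ and $S_m(\sigma)=\mathbb R^n$. On the interval $[\tau_{i-1},\tau_i]$, $1\le i\le k$, which may be a single point, we use
\[
S=S_{\min(m,\,k-i+1)},\qquad \Sigma=\Sigma_{i-1}.
\]
For almost every $\sigma\in(\tau_0,\tau_k)$, the space $S(\sigma)$ contains all $\psi_l(\sigma)$ and the values at $\sigma$ of all elements of $\mathcal F_k$.

Let $\Pi(\sigma)$ be the orthogonal projection on $S(\sigma)$. Set
\[
N=\tfrac12\Pi(L+L^\top)\Pi,\qquad \Delta_k=\tau_{k-m+1}+\dots+\tau_k,
\]
and let $N_+$ be the positive part of $N$. We shall integrate the identity
\begin{equation}\label{ident}
\|N\|_1=2\tr N_+-\tr N
\end{equation}
over $(\tau_0,\tau_k)$ and estimate its three terms.

\medskip\noindent{\it Step 4: the contraction required.}
Let $\mathcal V(\sigma)$ be the volume spanned by the $\psi_l(\sigma)$ and those $\varphi_j(\sigma)$ that belong to the current space $S$. Between the times $\tau_i$ we have $(\ln\mathcal V)'=-\tr N$. The volume does not jump when $S$ changes, since the vector removed is a unit normal to the others. By Step~2, $\mathcal V(\tau_k)\ge2^{-d}$. At $\tau_0$ we have
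\[
|\psi_l(\tau_0)|\le Me^{-\beta\tau_{k+l}},\qquad |\varphi_j(\tau_0)|\le Me^{-\alpha\tau_{k-j+1}}.
\]
Hadamard's inequality gives
\begin{equation}\label{E1}
-\int_{\tau_0}^{\tau_k}\tr N\,d\sigma\ge\beta\sum_{l=1}^d\tau_{k+l}+\alpha\Delta_k-M.
\end{equation}

\medskip\noindent{\it Step 5: the amplification required.}
Consider $H=\frac12\ln\det(I+\eps\Pi\Sigma\Pi)$. It is nonnegative and vanishes at $\tau_0$. If the columns of $Y$ are a basis of the space $S$ of adjoint solutions, then
\[
2H=\ln\det(Y^\top Y+\eps Y^\top\Sigma Y)-\ln\det(Y^\top Y).
\]
By \eqref{lyap}, $(Y^\top\Sigma Y)'=Y^\top Y$, while $(Y^\top Y)'=-2Y^\top NY$. Choose the basis orthonormal at the point under consideration and put $W=(I+\eps Y^\top\Sigma Y)^{-1}$. Since $0\preceq W\preceq I$,
\[
H'=\tr\big((I-W)Y^\top NY\big)+\frac\eps2\tr W\le\tr N_++\frac{\eps n}2 .
\]
At the right end of $[\tau_{i-1},\tau_i]$, the vector $y_i\in S(\tau_i)$ is an eigenvector of $\Sigma$, hence of $\Pi\Sigma\Pi$. By \eqref{tau0}, the jump \eqref{jump} lowers $H$ by
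\[
\tfrac12\ln\big(1+\eps e^{2(1-\eps)\tau_i}\big)\ge(1-2\eps)\tau_i .
\]
Passing afterwards to a smaller space $S$ cannot increase $H$, by eigenvalue interlacing. Consequently
\begin{equation}\label{E2}
2\int_{\tau_0}^{\tau_k}\tr N_+\,d\sigma\ge2(1-2\eps)\sum_{i=1}^k\tau_i-\eps n\tau_k .
\end{equation}

\medskip\noindent{\it Step 6: the gain available.}
Let $r(\sigma)$ be the largest distance from a unit vector of $Z$ to $S(\sigma)$. By \eqref{near2} and Step~3,
\[
\int_{\tau_0}^{\tau_k}r^2\,d\sigma\le\sum_{l=1}^d\int_{\tau_0}^{\tau_k}\dist(\zeta_l,S(\sigma))^2d\sigma\le d\delta^2 .
\]
The $d$ principal angles between $Z$ and $S(\sigma)$ have sines at most $r$. So $S(\sigma)$ has an orthonormal basis $(z_j)$, $d$ of whose members are within distance $r$ of $Z$. For these, $|L^\top z_j|\le Cr+T\|A\|e^{-\sigma}$ by \eqref{slow}. For the others, $|L^\top z_j|\le C$. Hence
\[
\|N\|_1\le\|L^\top\Pi\|_1\le\sum_j|L^\top z_j|\le C(\dim S-d)+d\big(Cr+T\|A\|e^{-\sigma}\big).
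\]
The integral of $\dim S-d$ equals $\Delta_k-m\tau_0$. With the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{E3}
\int_{\tau_0}^{\tau_k}\|N\|_1\,d\sigma\le C\Delta_k+M\sqrt{\tau_k}.
\end{equation}

Insert \eqref{E1}--\eqref{E3} into \eqref{ident} and put $b_k=\tau_1+\dots+\tau_k$. For large $k$ we have $M\sqrt{\tau_k}+M\le\eps n\tau_k\le\eps n\Delta_k$, and therefore
\[
(1-2\eps)\big[\beta(b_{k+d}-b_k)+2b_k\big]\le(C-\alpha+2\eps n)(b_k-b_{k-m}).
\]
Lemma~\ref{seq} gives $C-\alpha+2\eps n\ge(1-2\eps)(C_\alpha-\alpha)$. Letting $\eps\to0$ and $C\downarrow\Gamma$ proves the first lemma.

\begin{lem}\label{lower}
Let $A$ be arbitrary, $\rank B=m<n$, and let $K$ be continuous on $[0,T)$. If every solution of $\dot x=(A+BK(t))x$ tends to zero and is $O(s^\alpha)$ as $t\to T$, where $\alpha\ge0$, then $\Gamma\ge C_\alpha(n,m)$.
\end{lem}

\subsection{Part II: A gain that approaches the bound}

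Assume \eqref{index}. We shall prescribe $n$ trajectories and read off the gain from them. The symbols $C$, $\eps$ and $\tau_k$ are defined anew in this part.

\medskip\noindent{\it Step 1: normal form.}
Take orthogonal coordinates $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^m$ with $\im B=\{x_1=0\}$. Then $\dot x_1=A_{11}x_1+A_{12}x_2$, and $\dot x_2$ can be assigned freely. Condition \eqref{index} says that $\rank A_{12}=d$. Thus $d\le m$, and after an orthogonal change of $x_2$ we have $A_{12}=(Q,0)$ with $Q$ invertible. Put
\[
p=T^{-1}Q^{-1}e^{sA_{11}}x_1,\qquad v=\operatorname{diag}(Q^{-1}e^{sA_{11}}Q,\,I_{m-d})\,x_2,\qquad E=(I_d,0).
\]
Then $p'=e^{-\tau}Ev$, and every system
\begin{equation}\label{nf}
p'=e^{-\tau}Ev,\qquad v'=F(\tau)p+G(\tau)v
\end{equation}
with smooth $F$ and $G$ comes from a smooth gain $K$. The matrix taking $x_2$ to $v$ is $I+O(s)$ and has a bounded $t$-derivative. Hence
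\begin{equation}\label{goal}
F\to0\quad\text{and}\quad\limsup\|G\|\le C\qquad\text{imply}\qquad\Gamma\le C .
\end{equation}
It suffices to construct $F$ and $G$ for large $\tau$, since they can be cut off smoothly at earlier times.

\medskip\noindent{\it Step 2: the trajectories.}
Fix $\alpha>0$, $q>1$ and $C>c_\alpha(q)$. Note that $C>\alpha+2$. Define $\eps>0$ and $\theta$ by
\[
2\eps=(C-c_\alpha(q))(1-q^{-m}),\qquad\theta=1-(1+\eps)/C .
\]
Then
\begin{equation}\label{timing}
C(1-\theta)=1+\eps,\qquad C(\theta-q^{-m})=\beta q^d-\alpha q^{-m}+\eps .
\end{equation}
In particular $q^{-m}<\theta<1$ and $\mu:=\eps/\theta<C$. For large integers $k$ put
\[
\tau_k=q^k,\qquad a_k=\theta q^k,\qquad\delta_k=e^{-\mu a_k},\qquad\gamma=\mu+\beta q^d/\theta,
\]
so that $a_k<\tau_k<a_{k+m}$.

Let $\lambda$ be smooth and even, with $|\lambda'|\le1$ and $\lambda(r)=|r|$ for $|r|\ge1$. Let $\chi\ge0$ be smooth, with $\chi(r)=0$ for $r\le-1$ and $\chi(r)+\chi(-r)=1$. With $g=\chi e^{C\lambda}$ define the pulses
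\[
h_k(\tau)=\begin{cases}
\delta_ke^{-\beta\tau_k}g(\tau-a_k),&\tau\le a_k+1,\\
e^{-\alpha\tau_k-C\lambda(\tau-\tau_k)},&\tau\in I_k:=[a_k+1,\,a_{k+m}-1],\\
\delta_{k+m}e^{-\beta\tau_{k+n}}g(a_{k+m}-\tau),&\tau\ge a_{k+m}-1.
\end{cases}
\]
By \eqref{timing}, the first two formulas agree on $[a_k+1,\tau_k-1]$ and the last two agree on $[\tau_k+1,a_{k+m}-1]$. So $h_k$ is smooth and is supported in $[a_k-1,a_{k+m}+1]$. Moreover,
\begin{equation}\label{tent}
0\le h_k(\tau)\le Me^{-\alpha\tau_k-C|\tau-\tau_k|}\le Me^{-\alpha\tau}.
\end{equation}
On $I_k$ the function $h_k$ is comparable to $e^{-\alpha\tau_k-C|\tau-\tau_k|}$. This exponent is concave in $\tau$, and it is at least $-\gamma\tau$ at $a_k$ and at $a_{k+m}$. Thus
\begin{equation}\label{hlow}
h_k\ge e^{-\gamma\tau}/M\quad\text{and}\quad|h_k'|\le Ch_k\qquad\text{on }I_k .
\end{equation}

Let $e_k$ be the standard basis of $\mathbb R^d$, indexed modulo $d$. Choose a smooth path $\Omega(\tau)\in SO(m)$, with columns $\nu_k(\tau)$ indexed modulo $m$, such that
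\[
\nu_k(\tau_k)=E^\top e_k,\qquad\Omega'(\tau)\to0 .
\]
For $m=1$ take $\Omega=1$. For $m\ge2$ such a path exists because $SO(m)$ is compact, connected and transitive on the sphere, and $\tau_{k+1}-\tau_k\to\infty$. Define
\[
V_k=\sum_{j\ge0}(-1)^jh_{k+jn}\nu_{k+jn},\qquad P_k(\tau)=-\int_\tau^\infty e^{-\sigma}EV_k(\sigma)\,d\sigma,\qquad X_k=\binom{P_k}{V_k}.
\]
The terms of the sum have disjoint supports. Each $X_k$ satisfies the first equation of \eqref{nf} and is $O(e^{-\alpha\tau})$. Also, $X_k=-X_{k+n}$ for $\tau\ge a_{k+m}+1$.

Put $c=\int_{\mathbb R}e^{-r-C\lambda(r)}dr$, which is finite since $C>1$. By \eqref{tent} we have $|P_i|\le Me^{-\beta\tau_i}$ everywhere. Dominated convergence gives, as $i\to\infty$,
\begin{equation}\label{P}
P_i(\tau)=-ce^{-\beta\tau_i}(e_i+o(1))\quad\text{uniformly for }\tau\le a_i+1 .
\end{equation}
Furthermore,
\begin{equation}\label{ratio}
e^{-\mu\tau}\frac{|P_i(\tau)|}{h_i(\tau)}\le M\Big(e^{-\mu(\tau-a_i)}+e^{-(C-\mu)(a_{i+m}-\tau)}\Big)\qquad\text{on }I_i .
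\end{equation}
For $\tau\le\tau_i$ this follows from $h_i\ge\delta_ie^{-\beta\tau_i}/M$. For $\tau\ge\tau_i$ it follows from
\[
|P_i|\le M(h_i+e^{-\beta\tau_{i+n}}),\qquad h_i\ge\delta_{i+m}e^{-\beta\tau_{i+n}+C(a_{i+m}-\tau)}/M .
\]

Fix a large $k_0$ and let $X$ be the matrix with columns $X_{k_0},\dots,X_{k_0+n-1}$. For large $k$, its columns on $[a_k-1,a_{k+1}-1]$ are, up to order and signs, $X_{k-m},\dots,X_{k+d-1}$. We show next that $X$ is invertible for large $\tau$, with $\|X^{-1}\|\le Me^{\gamma\tau}$. It is then a fundamental matrix of exactly one system \eqref{nf}, whose coefficients are smooth. At the same time we check \eqref{goal} for these coefficients.

\medskip\noindent{\it Step 3: the intervals $|\tau-a_k|\le1$.}
Write $r=\tau-a_k$ and use the coordinate $\tilde p=\delta_kp/c$. We divide each column and its derivative by the positive number in the table. The other entries are correct up to errors that tend to zero as $k\to\infty$, uniformly in $r$.
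\[
\begin{array}{c|c|ccc}
\text{column}&\text{divisor}&\tilde p&v&v'\\\hline
X_k&\delta_ke^{-\beta\tau_k}&-e_k&g(r)\nu_k&g'(r)\nu_k\\
X_{k-m}&\delta_ke^{-\beta\tau_{k+d}}&e_k&g(-r)\nu_k&-g'(-r)\nu_k\\
X_i,\ k<i<k+d&\delta_ke^{-\beta\tau_i}&-e_i&0&0\\
X_i,\ k-m<i<k&h_i(\tau)&0&\nu_i&(h_i'/h_i)\nu_i
\end{array}
\]
The first and third rows follow from \eqref{P}. In the second we also used $e_{k+d}=e_k$, $\nu_{k-m}=\nu_k$ and $P_{k-m}=-P_{k+d}+O(\delta_ke^{-\beta\tau_{k+d}})$. The last row follows from \eqref{ratio}, since $\tau-a_i$ and $a_{i+m}-\tau$ tend to infinity. All terms containing $\Omega'$ are part of the errors.

The sum of the first two vectors $(\tilde p,v)$ in the table is $(0,e^{C\lambda(r)}\nu_k)$. Hence the $n$ tabulated vectors form a matrix with uniformly bounded inverse. All rows satisfy $v'=F_0\tilde p+G_0v$, where
\[
F_0=-\chi'(r)e^{C\lambda(r)}\nu_ke_k^\top,\qquad G_0=C\lambda'(r)\nu_k\nu_k^\top+\sum_{k-m<i<k}\frac{h_i'}{h_i}\nu_i\nu_i^\top .
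\]
The vectors $\nu_{k-m+1},\dots,\nu_k$ are orthonormal, so $\|G_0\|\le C$. It follows that $X$ is invertible for large $k$, and that
\[
G=G_0+o(1),\qquad F=(\delta_k/c)(F_0+o(1))\to0 .
\]
Every divisor is at least $e^{-\gamma\tau}/M$, by \eqref{hlow} and the identity $\delta_ke^{-\beta\tau_{k+d}}=e^{-\gamma a_k}$. Therefore $\|X^{-1}\|\le Me^{\gamma\tau}$ on these intervals.

\medskip\noindent{\it Step 4: the intervals $[a_k+1,a_{k+1}-1]$.}
Here we may take the columns to be $X_{k-m+1},\dots,X_{k+d}$. We have $V_i=h_i\nu_i$ and $\tau\in I_i$ for $k-m<i\le k$, and $V_j=0$ for $k<j\le k+d$.

In the equation $(p,v)=\sum z_iX_i$, the second component gives $z_i=\nu_i^\top v/h_i$ for $i\le k$. By \eqref{P}, the first component then determines the remaining $z_j$, and
\[
|z_j|\le Me^{\beta\tau_{k+d}}\Big(|p|+|v|\sum_{k-m<i\le k}\frac{|P_i|}{h_i}\Big).
\]
Since $\beta\tau_{k+d}\le(\gamma-\mu)\tau$, the bounds \eqref{hlow} and \eqref{ratio} again give $\|X^{-1}\|\le Me^{\gamma\tau}$. The coefficients on these intervals are
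\[
F=0,\qquad G=\sum_{k-m<i\le k}\frac{h_i'}{h_i}\nu_i\nu_i^\top+\Omega'\Omega^\top .
\]
Thus $\|G\|\le C+o(1)$, and \eqref{goal} applies.

\medskip\noindent{\it Step 5: choice of the parameters.}
Let now $\alpha\ge0$ be given, and let $q$ minimize $c_\alpha$. The vanishing of the derivative, together with $d\le m$, gives
\[
\beta(q^d-1)+2=\beta q^d\,\frac dm(q^m-1)\ge\beta q^d(q^d-1).
\]
So $\beta(q^d-1)^2\le2$, that is,
\[
\beta q^d\le\eta_\alpha:=\alpha+1+\sqrt{2\alpha+2}.
\]
Apply Steps 2--4 with this $q$, with an exponent $\bar\alpha>\alpha$ in place of $\alpha$, and with $C>c_{\bar\alpha}(q)$. As $\bar\alpha\to\alpha$ and $C\to C_\alpha$, the number $\gamma$ tends to $\beta q^dC_\alpha/(C_\alpha-1)$. This limit is less than $\beta q^d+1$, because $C_\alpha-1>\beta q^d$. We have proved the second lemma.

\begin{lem}\label{upper}
Assume \eqref{index}, and let $\alpha\ge0$ and $C>C_\alpha(n,m)$. There are a smooth gain $K$ on $[0,T)$ with $\Gamma\le C$, and numbers $\bar\alpha>\alpha$ and $\gamma<\eta_\alpha+1$, such that the fundamental matrix $\Psi$ of $\dot x=(A+BK(t))x$ with $\Psi(0)=I$ satisfies
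\[
\|\Psi(t)\|\le Ms^{\bar\alpha},\qquad\|\Psi(t)^{-1}\|\le Ms^{-\gamma}.
\]
\end{lem}

\subsection{Part III: The nonlinear system}

The two lemmas lead to the main result.

\begin{thm}\label{main}
Consider \eqref{sys} with $f\in C^2$, $\rank B=m<n$ and $T>0$, and let $\alpha\ge0$.
\begin{itemize}
\item[(i)] Every control law of rate $\alpha$ has $\Gamma\ge C_\alpha(n,m)$.
\item[(ii)] If $\rank(B,AB)=n$, then for every $C>C_\alpha(n,m)$ there is a control law of rate $\alpha$ with $\Gamma\le C$. For this law there are $\bar\alpha>\alpha$ and $r_0,M>0$ with the following property. If \eqref{dist} holds with $\eta\ge\alpha+1+\sqrt{2\alpha+2}$ and $|x_0|+M_d<r_0$, then
\begin{equation}\label{final}
|x(t)|+(T-t)|u(t)|\le M(|x_0|+M_d)(T-t)^{\bar\alpha},\qquad 0\le t<T.
\end{equation}
\end{itemize}
In particular, under the rank condition in {\rm(ii)}, the infimum of $\Gamma$ over all control laws of rate $\alpha$ equals $C_\alpha(n,m)$.
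\end{thm}

\begin{proof}
(i) The derivative of $x_0\mapsto x(t)$ at $x_0=0$ is the fundamental matrix of $\dot x=(A+BK(t))x$. By Definition~\ref{rate} its norm is at most $\rho(t)$. Apply Lemma~\ref{lower}.

(ii) We use feedback linearization. Write $f(x)=f(0)+Ax+R(x)$. By \eqref{index} there is an $n\times n$ matrix $Y$ such that $Y$ and $I-AY$ both take values in $\im B$. The map $\Theta(x)=x+YR(x)$ is a $C^2$ diffeomorphism near the origin, with $D\Theta(0)=I$. Take $K$ from Lemma~\ref{upper} and define $U$ by
\[
BU(x,t)=D\Theta(x)^{-1}(A+BK(t))\Theta(x)-Ax-R(x).
\]
Modulo $\im B$, the matrix $D\Theta(x)^{-1}$ acts as the identity and $A\Theta(x)$ equals $Ax+R(x)$. So the right-hand side lies in $\im B$ and $U$ is well defined. It is a control law with gain matrix $K$, and $|U(x,t)|\le M|x|/s$ on a fixed small ball.

In this ball the variable $z=\Theta(x)$ satisfies
\[
\dot z=(A+BK)z+D\Theta(x)(f(0)+w).
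\]
Hence $\xi=\Psi^{-1}z$ satisfies $|\dot\xi|\le MM_ds^{\eta_\alpha-\gamma}$, which is integrable on $[0,T)$. Thus $|z(t)|\le M(|x_0|+M_d)s^{\bar\alpha}$ as long as the solution stays in the ball. For small $r_0$ this estimate prevents it from leaving, and \eqref{final} follows. The case $M_d=0$ shows that $U$ has rate $\alpha$.
\end{proof}

For $\alpha\ge1$ the input in \eqref{final} extends continuously to $[0,T]$, with $u(T)=0$. So, under \eqref{index}, $C_1$ is the exact infimum of $\Gamma$ over the laws of rate $0$ whose input is bounded by a multiple of $|x_0|$.

\section{Explicit values of the least gain}

For $\alpha=1$ we have $c_1(q)=1+2q^n/(q^m-1)$, which is smallest at $q^m=n/(n-m)$. Hence
\[
C_1(n,m)=1+2\,\frac{n-m}{m}\left(\frac n{n-m}\right)^{n/m}.
\]
This is the ray-search ratio mentioned in the Introduction.

\begin{ex}
If $n=2m$, then
\[
c_\alpha(q)=2\beta+1+\beta(q^m-1)+\frac2{q^m-1},\qquad C_\alpha=\big(1+\sqrt{2\alpha+2}\big)^2 .
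\]
This covers the double integrator and the second example of \cite{V},
\[
\dot x_1=x_1^2+\frac{x_2}{1+x_2^2},\qquad\dot x_2=u .
\]
For both systems the infimum of $\Gamma$ is $3+2\sqrt2$ for rate $0$ and $9$ for rate $1$.

For rate $1$ the limiting parameters in Part~II are $q=2$ and $\theta=8/9$. Apart from transitions of bounded length in $\tau$, the gain on $x_2$ is close to $+9/(T-t)$ when $\frac89\,2^k<\tau<2^k$ for some $k$, and close to $-9/(T-t)$ otherwise. The gain on $x_1$ is $o(1/(T-t))$.
\end{ex}

\begin{ex}
Every controllable pair with $m=n-1$ satisfies \eqref{index}. For $n=3$ and $m=2$ we get $c_0(q)=q^2/(q-1)$, so $C_0=4$, while $C_1=1+3\sqrt3$. In every dimension $C_\alpha>\alpha+2$. The loss of a single actuator therefore raises the least gain constant by more than $2$, however many actuators remain.
\end{ex}

\section{Extension to linear control laws}

The law in Theorem~\ref{main} contains a nonlinear correction, whereas the law in \cite{V} is linear. The correction can be dropped in two cases.

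\begin{thm}
Assume \eqref{index}. If $f$ is affine, or if $\alpha\ge2+\sqrt5$, then Theorem~\ref{main}{\rm(ii)} holds with a linear law $u=K(t)x$.
\end{thm}

\begin{proof}
If $f$ is affine, then $R=0$ and the law constructed above is linear. In the other case, take $K$ from Lemma~\ref{upper} and put $\xi=\Psi^{-1}x$. While $|\xi|\le1$,
\[
|\dot\xi|\le M\big(s^{2\bar\alpha-\gamma}|\xi|^2+M_ds^{\eta_\alpha-\gamma}\big).
\]
The assumption $\alpha\ge2+\sqrt5$ gives $\eta_\alpha\le2\alpha$, so both powers of $s$ are integrable. Using $|\xi|^2\le|\xi|$ and Gronwall's inequality, we get $|\xi|\le M(|x_0|+M_d)$. For small $r_0$ this keeps $|\xi|<1$ on $[0,T)$ and gives \eqref{final}.
\end{proof}

\section{Remarks on constant gain matrices and on higher index}

\begin{rmk}\label{H2}
In \cite{V} the matrix $A_{cl}=A+BK_0$ satisfies $\|e^{A_{cl}\tau}\|\le k_1e^{-\tilde\lambda\tau}$, and hypothesis (H2) entails $\tilde\lambda>k_1\|A\|$. Integration gives $\|A_{cl}^{-1}\|\le k_1/\tilde\lambda$. A unit vector $\zeta\perp\im B$ would then satisfy
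\[
1=|\zeta^\top AA_{cl}^{-1}|\le k_1\|A\|/\tilde\lambda<1 .
\]
So (H2) forces $\rank B=n$. This is a simple form of the peaking phenomenon \cite{I}.

When $m<n$, no other choice of a constant $K_0$ gives a law of rate $0$ either. Put $N=(BK_0/\omega)^\top$. Let $\Pi_+$ be the spectral projection of $N$ for the open right half-plane, and let $\Pi_-=I-\Pi_+$. For large $\tau_0$, the contraction principle gives a bounded solution of
\[
\psi(\tau)=\zeta-\int_{\tau_0}^\tau e^{N(\sigma-\tau)}\Pi_+Te^{-\sigma}A^\top\psi\,d\sigma+\int_\tau^\infty e^{N(\sigma-\tau)}\Pi_-Te^{-\sigma}A^\top\psi\,d\sigma .
\]
Since $N\zeta=0$, this is a nonzero adjoint solution of the linearized closed loop. The product $\psi^\top x$ is constant along solutions, so they cannot all tend to zero. The numerator $(T-t)K(t)$ must therefore depend on time.
\end{rmk}

\begin{rmk}
In Theorem~\ref{main}(ii), condition \eqref{index} cannot be replaced by controllability. Consider the chain $\dot x_i=x_{i+1}$, $\dot x_n=u$, with a law of rate $0$. Repeated integration from $T$ shows that row $i$ of the linearized fundamental matrix is $O(s^{n-i})$. Its determinant is thus $O(s^{n(n-1)/2})$. By Liouville's formula the determinant equals $\exp\int_0^tKB$, and $|KB|\le\|BK\|$. Hence $\Gamma\ge n(n-1)/2$. For $n\ge13$ this exceeds $C_0(n,1)$, because $C_0(n,1)\le C_1(n,1)<1+2en$.
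\end{rmk}

\section*{Conclusions}

For an underactuated system \eqref{sys}, a control law that is continuously differentiable in the state and has rate $\alpha$ needs a gain constant of at least $C_\alpha(n,m)$. When $\rank(B,AB)=n$ this bound is exact, independently of $T$ and of the particular drift. It is approached by laws that tolerate small disturbances vanishing sufficiently fast at $T$. These laws can be taken linear if the drift is affine or $\alpha\ge2+\sqrt5$. We have not determined the exact constant for controllability index three or more, nor the best constant for linear laws on nonlinear systems at smaller rates.

\begin{thebibliography}{99}

\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, \emph{Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs}, arXiv:2610.17484 (2026).

\bibitem{BN} A. Beck, D. J. Newman, \emph{Yet more on the linear search problem}, Israel J. Math. 8 (1970), 419--429.

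\bibitem{CU} Y. Chitour, R. Ushirobira, \emph{Stabilization for a perturbed chain of integrators in prescribed time}, arXiv:1908.06782 (2019).

\bibitem{G} S. Gal, \emph{Search Games}, Academic Press, New York, 1980.

\bibitem{I} R. N. Izmailov, \emph{The ``peak'' effect in stationary linear systems with scalar inputs and outputs}, Autom. Remote Control 48 (1987), 1018--1024.

\bibitem{KW} A. Kupavskii, E. Welzl, \emph{Lower bounds for searching robots, some faulty}, Distrib. Comput. 34 (2021), 229--237.

\bibitem{LS} A. L\'opez-Ortiz, S. Schuierer, \emph{On-line parallel heuristics, processor scheduling and robot searching under the competitive framework}, Theoret. Comput. Sci. 310 (2004), 527--537.

\bibitem{MA} L. Moreau, D. Aeyels, \emph{Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree}, Systems Control Lett. 51 (2004), 395--406.

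\bibitem{NE} G. N. Nair, R. J. Evans, \emph{Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim. 43 (2004), 413--436.

\bibitem{Sh} A. Shakouri, \emph{On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems}, Automatica 140 (2022), 110173.

\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, M. Krsti\'c, \emph{Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time}, Automatica 83 (2017), 243--251.

\bibitem{TD} S. Trimpe, R. D'Andrea, \emph{Event-based state estimation with variance-based triggering}, IEEE Trans. Automat. Control 59 (2014), 3266--3281.

\bibitem{V} R. Vrabel, \emph{Local null controllability of the control-affine nonlinear systems with time-varying disturbances. Direct calculation of the null controllable region}, arXiv:1709.03266 (2017).

\bibitem{Z} B. Zhou, \emph{Finite-time stabilization of linear systems by bounded linear time-varying feedback}, Automatica 113 (2020), 108760.

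\end{thebibliography}

\end{document}
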